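# Controlled Branching Diffusion Processes with Selection: Optimal Speed under a Population Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ diffusing particles on the line with binary branching, where every birth removes the leftmost particle. A controller who observes the whole population chooses the drift, volatility and branching rate of each particle in order to maximize the long-run speed. The problem is posed in weak form. The action set is compact, the coefficients are continuous functions of the action alone, and the volatility and branching rate are positive. Under these assumptions we determine, up to a constant factor, the number of particles needed to come within $\delta$ of the limiting speed. The answer is an explicit ratio of two integrals. If no constant action attains the limiting speed, so that relaxation is necessary, the speed gap is $N^{-\alpha+o(1)}$ for an explicit $\alpha\in(0,1)$, rather than of the Brunet–Derrida order $(\log N)^{-2}$. If the optimal action is unique and is either isolated or a smooth nondegenerate interior optimum, the gap is $\chi/(\log N+3\log\log N+O(1))^2$. Feedback can lower $\chi$ by an arbitrarily large factor.

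**MSC Classification:** 93E20, 60J80, 60J70, 60K35.

**Keywords:** Stochastic control, relaxed control, branching diffusion processes, selection, Brunet–Derrida correction.

## 1 Introduction

This article asks how fast a controlled population can travel when its size is limited. Each individual can trade motion against reproduction, and all individuals compete for $N$ places. We want to know the cost of this constraint, and how that cost depends on the available actions.

The control of branching diffusions goes back to Üstünel (1981) and Nisio (1985). In Claisse (2018), a product cost and the absence of interaction reduce the problem to an equation for one particle. Ocello (2023, 2026) allows the particles to interact, and studies relaxed formulations, the existence of optimizers and the associated system of Hamilton–Jacobi–Bellman equations. With interaction there is in general no reduction to one particle, and the value is hard to compute. We start from the viewpoint of Ocello (2023) and solve, asymptotically, a problem in which the particles interact through selection. No result of that paper is needed in the proofs.

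Without control, our model is the $N$-particle branching Brownian motion. Brunet and Derrida (1997) predicted that systems of this kind are slowed down by an amount of order $(\log N)^{-2}$. Brunet, Derrida, Mueller and Munier (2006) refined the prediction by replacing $\log N$ with $\log N+3\log\log N$. The leading term was proved by Bérard and Gouéré (2010) for branching random walks and by Mueller, Mytnik and Quastel (2011) for the noisy Fisher–KPP equation. Mercer (2024) treats the Brownian particle system. Maillard (2016) described the motion of that system on the time scale $\log^3N$. In all these works the dynamics are prescribed. We know of no earlier result on the optimally controlled speed.

Our main result, Theorem 2.2, covers every compact action set, for space-homogeneous coefficients with positive volatility and branching rate. It gives an explicit function $\mathcal N(\delta)$ such that the population required to reach the speed $v_*-\delta$ is comparable to $\mathcal N(\delta)$, where $v_*$ is the limiting speed. Two consequences stand out.

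- If $v_*$ is attained only by mixing actions, the logarithmic law fails and the gap is a power of $N$, up to a factor $N^{o(1)}$. For finite action sets we find its exact order. The exponent has a phase transition (Corollary 5.1).
- If the optimal action is unique and regular, the term $3\log\log N$ survives optimization, but the leading constant changes (Corollary 5.2). For a single action, the formula reduces to the prediction of Brunet et al. (2006).

The upper bound on the speed comes from one Lyapunov function. It locates the front through a weighted sum of the particles, a device related to the tuned models of Hallatschek (2011). The lower bound uses branching diffusion in a strip and its additive martingale, as in Kesten (1978), Berestycki, Berestycki and Schweinsberg (2013) and Maillard (2016). In a suitable coordinate, the spine of our controlled strip process is in natural scale for every action set. This gives estimates that hold uniformly across all regimes. The transition in Corollary 5.1 resembles the one between semi-pushed and fully pushed fronts studied by Birzu, Hallatschek and Korolev (2018) and Tourniaire (2024). Here it is produced by the controller.

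Section 2 describes the model and states the theorem. Section 3 bounds the speed of every control, and Section 4 constructs a control that matches the bound. Section 5 computes the gap. Two lemmas of elementary estimates are proved in the Appendix.

## 2 Setting

### 2.1 Notation

We write $\langle f,Z\rangle$ or $Z(f)$ for the integral of $f$ against a measure $Z$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the data in Assumption H1. The parameter $\delta>0$ is always taken sufficiently small.

### 2.2 Branching diffusion processes with selection

**H1.** The action set $A$ is a compact subset of a Euclidean space. The functions $b,\sigma,\gamma:A\to\mathbb R$ are continuous, with $\sigma>0$ and $\gamma>0$.

This assumption holds throughout. Put $D=\sigma^2/2$, $\underline D=\min D$, $\bar D=\max D$ and $\bar\gamma=\max\gamma$.

**Definition 2.1 (Control).** A control consists of a filtered probability space, independent Brownian motions $B^i$ and unit-intensity Poisson random measures $Q^i$ on $\mathbb R_+^2$ for that filtration, and predictable $A$-valued processes $\beta^i$, for $i\le N$.

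The particles $X^1,\dots,X^N$ start at $0$. Between births they follow
$$dX^i_t=b(\beta^i_t)\,dt+\sigma(\beta^i_t)\,dB^i_t .$$
At each atom $(t,z)$ of $Q^i$ with $z\le\gamma(\beta^i_t)$, a particle is born at $X^i_{t-}$ and the leftmost of the $N+1$ particles is removed. Equivalently, the leftmost particle jumps to $X^i_{t-}$, with ties broken by index.

**Control problem.** The optimal speed is
$$v_N:=\sup_{\text{controls}}\ \liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\max_{i\le N}X^i_T\Big].$$
By Lemma 4.1 below, allowing the controller to choose which particles are removed would not increase $v_N$.

### 2.3 Main result

Set
$$\kappa_a(p)=D(a)p^2+b(a)p+\gamma(a),\qquad H(p)=\max_{a\in A}\kappa_a(p),\qquad v_*=\min_{p>0}\frac{H(p)}p .$$
The function $h(p)=H(p)-v_*p$ is strongly convex. It has a unique zero $\lambda>0$, and $h(p)\ge\underline D(p-\lambda)^2$.

Without selection, the constant action $a$ has speed $b(a)+2\sqrt{D(a)\gamma(a)}$. By the minimax theorem, $v_*$ is the largest speed of a constant *relaxed* action:
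$$v_*=\max_{\pi\in\mathcal P(A)}\Big\{\pi(b)+2\sqrt{\pi(D)\pi(\gamma)}\Big\}.$$

For $p\ge0$, define
$$R_\delta(p)=\max_{a\in A}\frac{\kappa_a(p)-(v_*-\delta)p}{D(a)},\qquad \omega_\delta(p)=\exp\int_p^{2\lambda}\frac{q\,dq}{R_\delta(q)},\tag{2.1}$$
and
$$\mu(\delta)=\Big(\int_0^\infty\frac{dp}{R_\delta(p)^2}\Big)^{-1},\qquad \mathcal N(\delta)=\mu(\delta)\int_0^\infty\frac{\omega_\delta(p)}{R_\delta(p)^2}\,dp.\tag{2.2}$$

**Theorem 2.2.** *Suppose that H1 holds. There are $C,\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and $N\ge1$,*
$$N\le C^{-1}\mathcal N(\delta)\ \Longrightarrow\ v_N<v_*-\delta,\qquad\qquad N\ge C\,\mathcal N(\delta)\ \Longrightarrow\ v_N>v_*-\delta .$$

We usually omit the index $\delta$. Let $\Delta$ be the length of the interval $\{h\le\delta\}$, and put $\ell=\Delta/\delta$. The next lemma is proved in Appendix A.1.

**Lemma 2.3.**

1. *On $[0,\infty)$ we have $R\asymp\delta+h$. In particular, $\delta+(p-\lambda)^2\lesssim R\lesssim\delta+|p-\lambda|+(p-\lambda)^2$.*
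2. *We have $1\lesssim\ell\lesssim\delta^{-1/2}$, $\ R\gtrsim\delta(1+|p-\lambda|/\Delta)$ and $\mu\asymp\delta/\ell$. In particular, $\delta^{3/2}\lesssim\mu\lesssim\delta$.*
3. *We have $\mu\,\omega(0)\lesssim\mathcal N\le\omega(0)$. For fixed $\eta\in(0,\lambda/2)$, $\ \omega(\lambda+\eta)\asymp1$ and $\int_{\lambda-\eta}^{\lambda+\eta}\omega R^{-2}\asymp\mathcal N/\mu$, with constants depending also on $\eta$.*
4. *There is $c_*>0$ such that $|\delta'-\delta|\le c_*\mu(\delta)$ implies $\delta'\asymp\delta$, $\mu(\delta')\asymp\mu(\delta)$ and $\mathcal N(\delta')\asymp\mathcal N(\delta)$.*

## 3 An upper bound for all controls

**Proposition 3.1.** *For all $N\ge1$ and all small $\delta$, we have $v_N\le v_*-\delta+C\mu N/\mathcal N$.*

*Proof.* Let $\eta\in(0,\lambda/2)$ be a small constant, to be fixed in Step 2, and let $\delta\le\eta$. Put $c_0=\underline D\lambda^2/2$ and $c_1=c_0\lambda/(2\bar D)$.

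*Step 1. A weight function.* For $p\in(\lambda-\eta,\lambda+\eta]$, set
$$U(p)=\frac{\omega(p)}{c_1\int_{\lambda-\eta}^p\omega R^{-2}},\qquad\text{so that}\qquad-\frac{U'}U=\frac pR+\frac{c_1U}{R^2}.$$
The function $U$ decreases from $+\infty$ to $\varepsilon:=U(\lambda+\eta)$. By Lemma 2.3, $\varepsilon\asymp\mu/\mathcal N$.

For $y\ge0$, let $p(y)$ solve
$$p'=-\frac{pR(p)^2}{pR(p)+c_1U(p)},\qquad p(0)=\lambda+\eta,$$
and put $u(y)=U(p(y))$. Then $u'=pu$. Hence $u$ stays finite and $p(y)>\lambda-\eta$ for all $y\ge0$. Moreover,
$$-R(p)\le p'\le0,\qquad R(p)+p'\le c_1u/p .$$
Extend $p$ to a nonincreasing $C^1$ function on $\mathbb R$ which is constant on $(-\infty,-1]$, and extend $u$ by $u'=pu$. Since $R\lesssim\eta$ on $[\lambda-\eta,\lambda+\eta]$, we can arrange that
$$|p-\lambda|+|p'|\le C\eta\quad\text{on }\mathbb R,\tag{3.1}$$
with $C$ independent of $\eta$.

For every $a\in A$ and $y\in\mathbb R$, we have
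$$D(a)u''+(b(a)-v_*+\delta)u'+\gamma(a)u\le c_0u^2+C\varepsilon .\tag{3.2}$$
Indeed, for $y\ge0$ the left side is at most $D(a)(R+p')u\le c_0u^2$. For $y<0$ it is at most $Cu\le C\varepsilon$.

*Step 2. The position of the front.* For a finite nonempty configuration $x$, define $\Phi(x)$ by
$$\sum_iu(x_i-\Phi)=1 .$$
Removing a particle decreases $\Phi$, and $\max_ix_i\le\Phi+u^{-1}(1)$.

A subscript $i$ will denote evaluation at $x_i-\Phi$. Put $S_1=\sum u_i'$ and $S_2=\sum u_i''$. Implicit differentiation gives
$$\partial_i\Phi=\pi_i:=u_i'/S_1,\qquad S_1\,\partial_i^2\Phi=u_i''-2\pi_iu_i''+\pi_i^2S_2 .$$
By (3.1), we have $S_1=\lambda+O(\eta)$, $S_2=\lambda^2+O(\eta)$, $\pi_i=(1+O(\eta))u_i$ and $u_i''=(\lambda^2+O(\eta))u_i$. Therefore
$$S_1\,\partial_i^2\Phi\le u_i''-(\lambda^2-C\eta)u_i^2.\tag{3.3}$$

Let $J_i$ be the increase of $\Phi$ when particle $i$ is duplicated. It is the zero of
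$$g(s)=\log\Big(u(x_i-\Phi-s)+\sum_ju(x_j-\Phi-s)\Big).$$
Here $g(0)\le u_i$ and
$$g'(0)=-\frac{S_1+u_i'}{1+u_i}\le-S_1+C\eta u_i .$$
By (3.1), $g'\le-\lambda/2$ and $g''\le C\eta$ everywhere. Thus $J_i\le2u_i/\lambda$, and Taylor's formula gives
$$S_1J_i\le u_i+C\eta u_i^2.\tag{3.4}$$

Fix $\eta$ small enough. For arbitrary actions $a_1,\dots,a_N$, inequalities (3.3) and (3.4), followed by (3.2), yield
$$\begin{aligned}\sum_i\big(D(a_i)\partial_i^2\Phi+b(a_i)\partial_i\Phi+\gamma(a_i)J_i\big)&\le\frac1{S_1}\sum_i\big(D(a_i)u_i''+b(a_i)u_i'+\gamma(a_i)u_i-c_0u_i^2\big)\\&\le v_*-\delta+C\varepsilon N .\end{aligned}$$

*Step 3.* Apply Itô's formula to $\Phi(X_t)$ and discard the negative jumps caused by removals. The derivatives of $\Phi$ and the jumps $J_i$ are bounded, so the stochastic integrals are martingales. We obtain
$$\mathbb E\,\Phi(X_T)\le\Phi(X_0)+(v_*-\delta+C\varepsilon N)T,$$
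which proves the proposition. ∎

## 4 Construction of a control

### 4.1 Shadow populations

A *shadow population* is a controlled binary branching diffusion with the coefficients $b,\sigma,\gamma$. It starts from at most $N$ particles at $0$ and never has more than $N$ particles. In place of selection, its particles may be removed or pushed to the left in any adapted way.

**Lemma 4.1.** *For every shadow population there is a control under which the rightmost of the $N$ particles is always at or to the right of every shadow particle.*

*Proof.* We maintain a matching of the shadow particles with distinct real particles, each real particle lying at or to the right of its shadow. A matched particle uses the action and the noises of its shadow. Unmatched particles use a fixed action and independent noises. The order is then preserved between births.

When a matched pair gives birth, match the two newborns. After any birth there are $N+1$ real particles and at most $N$ shadows, so some real particle is unmatched. If the leftmost real particle is matched, pass its shadow to an unmatched one before removing it. This preserves the order.

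The real noises are obtained by predictable switching between independent noises. They are therefore independent Brownian motions and Poisson random measures. ∎

### 4.2 A critical process in a strip

Put
$$y(p)=\int_p^\infty\frac{dq}{R(q)},\qquad L=y(0).$$
In this section, $p:(0,L]\to[0,\infty)$ denotes the inverse function, so that $p'=-R(p)$. Let $w(y)=\omega(p(y))$. Then $w$ is increasing, and
$$w'=pw,\qquad w''=(p^2-R)w,\qquad w(0+)=0,\qquad w'(L)=0 .$$
Choose a Borel function $a(y)$ attaining the maximum in (2.1) at $p(y)$, and regard $D,b,\gamma$ as functions of $y$ through $a(y)$. Then
$$Dw''+(b-v_*+\delta)w'+\gamma w=0.\tag{4.1}$$

The *strip process* $Z_t=\sum_i\delta_{Y^i_t}$ is the following branching diffusion on $(0,L]$. Its particles move independently with generator $D\partial_y^2+(b-v_*+\delta)\partial_y$. They are killed at $0$, reflected at $L$, and split in two at rate $\gamma$. The motion exists and is unique in law by the construction through scale and speed (Itô and McKean, 1965). Seen in a frame of speed $v_*-\delta$, a shadow population can follow these dynamics as long as it has at most $N$ particles.

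By (4.1), the *total weight* $W_t=\langle w,Z_t\rangle$ is a martingale. It has no downward jumps.

**The spine.** The many-to-one formula reads
$$\mathbb E_y\langle f,Z_t\rangle=w(y)P_t(f/w)(y),$$
where $P_t$ is the semigroup of a diffusion $\xi$, reflected at $L$, with generator
$$D\partial_y^2+(b-v_*+\delta+2Dp)\partial_y .$$
Wherever the convex function $R$ is differentiable, its derivative equals that of the maximizing quadratic. So the drift of $\xi$ is $DR'(p)$ almost everywhere. In the coordinate $p$, the generator therefore becomes
$$DR(p)^2\,\partial_p^2\quad\text{on }[0,\infty),\tag{4.2}$$
with reflection at $0$ and an entrance boundary at $\infty$. Its invariant probability $m$ is proportional to $dp/(DR^2)$. Hence
$$m\asymp\mu R^{-2}dp=\mu R^{-1}dy .$$

Let $F(y)=m((0,y])$. The semigroup of a one-dimensional diffusion preserves monotone functions. Together with the invariance of $m$, this gives, for $q\ge0$,
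$$P_tq\le\frac{m(q)}{F}\quad\text{if $q$ is nonincreasing},\qquad P_tq\le\frac{m(q)}{1-F}\quad\text{if $q$ is nondecreasing}.\tag{4.3}$$

We also use the second moment formula
$$\mathbb E_y\langle f,Z_t\rangle^2=\mathbb E_y\langle f^2,Z_t\rangle+2\int_0^t\mathbb E_y\Big\langle\gamma\,\big(\mathbb E_\cdot\langle f,Z_{t-s}\rangle\big)^2,Z_s\Big\rangle ds .$$
For $0\le f\le w$ and a deterministic $Z_0$, it gives
$$\operatorname{Var}\langle f,Z_t\rangle\le\Big\langle w\Big(P_tw+2\bar\gamma\int_0^tP_sw\,ds\Big),Z_0\Big\rangle.\tag{4.4}$$

Set $C_0=52e^{2\bar\gamma}$. Define $y_1<y_2<y_3$ by
$$F(y_1)=a_1,\qquad F(y_2)=\tfrac1{16},\qquad F(y_3)=\tfrac12 .$$
The constant $a_1$ is chosen in the next lemma, which is proved in Appendix A.2.

**Lemma 4.2.** *There is a constant $a_1\in(0,1/16)$ such that, for small $\delta$, the following hold.*

1. *We have $w(y)\asymp y$ on $(0,1]$, $\ L\lesssim\delta^{-1/2}$, $\ m(1/w)\asymp\mu$, $\ m(w)\asymp\mathcal N$ and $w(L)\lesssim m(w)/\mu$.*
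2. *We have $y_1\ge1$ and $m\big(1\wedge(w(y_1)/w)\big)\le1/(64C_0)$.*
3. *We have $w(y_2)\lesssim e^{-c\ell}m(w)$. For $z\in\{y_1,y_2\}$, $\ \sup_{[1,z]}w/F\lesssim\ell^2w(z)$.*
4. *There are $\tau\asymp\ell^2$ and an integer $j_0\asymp\ell^2\log(1/\delta)$ such that $\mathbb P_y(\xi_\tau\le y_2)\le\frac14$ for $y\ge y_1$, and $\mathbb P_y(\xi_{j_0}\le y_2)\le\frac14$ for all $y$.*
5. *For all $t\ge0$, we have $P_tw\le2m(w)$ on $(0,y_3]$ and $\int_0^tP_sw\,ds\lesssim m(w)(t+1/\mu)$ on $(0,L]$.*

### 4.3 The number of particles

Let $K_0\ge1$ be a parameter, and set
$$K=K_0\,m(w)/\mu .$$
In the rest of this section, constants do not depend on $K_0$, but the required smallness of $\delta$ may. We take $K_0$ large enough that $w(L)\le K$.

The cap must be respected at every instant, so a bound on the mean population is not enough. The next lemma gives a bound of the same order as the mean, uniformly in time. It uses test functions that vanish at the front, where a single particle can carry a large weight.

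**Lemma 4.3.** *Let $z\in\{y_1,y_2\}$, let $f$ be either $1$ or $1\wedge(w/w(y_1))$, and put $q=f/w$. Suppose that $Z_0$ is carried by $[z,L]$ and that $W_0\le2K$. Let $\vartheta=\inf\{t:W_t>4K\}$. With probability at least $1-\delta$,*
$$\langle f,Z_t\rangle<C_0K\,\frac{m(q)}{F(z)}\qquad\text{for all }t\le\vartheta\wedge\delta^{-2}.$$

*Proof. Step 1. Test functions.* The function $q$ is nonincreasing. Define
$$q_0=(q-q(z))_+,\qquad s_j=P_1q_j(z),\qquad q_{j+1}=(P_1q_j-s_j)_+ .$$
Each $q_j$ is nonincreasing and vanishes on $[z,L]$. Also,
$$m(q_{j+1})=\int_{(0,z]}(P_1q_j-s_j)\,dm\le m(q_j)-s_jF(z).$$
Consequently
$$P_1q_j\le q_{j+1}+s_j,\qquad\sum_js_j\le\frac{m(q)}{F(z)},\qquad q_j\le\frac{m(q)}F.\tag{4.5}$$

Put $M_j=\sup wq_j$. We claim that
$$1+\sum_jM_j\le\Sigma:=\delta^{1/2}Km(q).\tag{4.6}$$
Since $m(q)\ge a_1/w(y_1)$, we have $M_0\le1\lesssim w(z)m(q)$.

A particle started at $y\le1$ avoids $0$ until time $1$ with probability $O(y)$. Indeed, both its probability of leaving $(0,1)$ at $1$ and its mean exit time are $O(y)$. Hence $\mathbb E_y\langle1,Z_1\rangle\lesssim y$, so the nonincreasing function $P_1(1/w)$ is bounded by a constant. It follows that $q_j\lesssim1$ for $j\ge1$, and so $wq_j\lesssim1$ on $(0,1]$. On $[1,z]$ we use (4.5) and Lemma 4.2(3). Altogether,
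$$M_j\lesssim\ell^2w(z)m(q).$$

Next, $\sup q_1\lesssim m(q)/\mu$. For $f=1$ this holds because $m(q)\asymp\mu$. For the other choice of $f$ it holds because $\sup q\le m(q)/a_1$. Since $q_{j+j_0}\le P_{j_0}q_j$ and $q_j$ vanishes on $[y_2,L]$, Lemma 4.2(4) gives $\sup q_{j+j_0}\le\frac14\sup q_j$ for $j\ge1$. Thus
$$M_j\lesssim w(z)m(q)\min\big(\ell^2,\ \delta^{-2}4^{-j/j_0}\big).$$
We sum over $j$ and use $w(z)\lesssim e^{-c\ell}\mu K$ and $\mu\lesssim\delta$ to get
$$1+\sum_jM_j\lesssim\ell^4\log^2(1/\delta)\,w(z)m(q)\lesssim\delta\log^2(1/\delta)\,Km(q).$$
This proves (4.6) for small $\delta$.

*Step 2. Integer times.* There are $c_2,C_2>0$ such that, whenever $0\le g\le c_2$,
$$\mathbb E_y\,e^{\langle g,Z_1\rangle}\le\exp\big(e^{C_2\sup g}\,\mathbb E_y\langle g,Z_1\rangle\big).\tag{4.7}$$
To see this, let $\psi(t,y)=\mathbb E_ye^{\langle g,Z_t\rangle}-1$. Comparison with a Yule process gives $\psi\lesssim\sup g$ for $t\le1$, provided $c_2$ is small. Let $Y$ be the killed motion of one particle. The branching equation for $\psi$, in Feynman–Kac form, is
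$$\psi(1,y)=\mathbb E_y\Big[(e^g-1)(Y_1)\exp\int_0^1\gamma(Y_s)\big(1+\psi(1-s,Y_s)\big)ds\Big].$$
The right side is at most $e^{C_2\sup g}\,\mathbb E_y\langle g,Z_1\rangle$, and (4.7) follows from $1+\psi\le e^\psi$.

Set $\theta_0=c_3/\Sigma$ and $\theta_{j+1}=\theta_j\exp(C_2\theta_jM_j)$. If $c_3$ is small, induction and (4.6) give $\theta_j\le2\theta_0$ and $\theta_jM_j\le c_2$ for all $j$. By (4.7) and (4.5),
$$\mathbb E\big[e^{\theta_j\langle wq_j,Z_{n+1}\rangle}\,\big|\,\mathcal F_n\big]\le\exp\big(\theta_{j+1}\langle wq_{j+1},Z_n\rangle+2\theta_0s_jW_n\big).$$
Put $x=Km(q)/F(z)$. We iterate backwards to time $0$, where all the test functions vanish on the support of $Z_0$. This gives
$$\mathbb E\big[e^{\theta_0\langle wq_0,Z_n\rangle};\ n<\vartheta\big]\le e^{8\theta_0x}.$$
Now $f\le wq_0+q(z)w$, and $q(z)W_n\le4x$ on $\{n<\vartheta\}$. Markov's inequality yields
$$\mathbb P\big(\langle f,Z_n\rangle>13x,\ n<\vartheta\big)\le e^{-\theta_0x}\le e^{-c_3\delta^{-1/2}}.$$

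*Step 3. Intermediate times.* By (4.1), $w(Y_t)$ is a supermartingale. So is $f(Y_t)$, with $f=0$ after killing. Since $f\le1$, the product
$$\Pi_t=\prod_i\big(1+e^{-2\bar\gamma(t-n)}f(Y^i_t)\big),\qquad t\ge n,$$
is a supermartingale: the decay of the exponential factor offsets the gain from births. On $[n,n+1]$ we have
$$\tfrac12e^{-2\bar\gamma}\langle f,Z_t\rangle\le\log\Pi_t\le\langle f,Z_t\rangle .$$
Suppose that $\langle f,Z_n\rangle\le13x$. By the maximal inequality, the conditional probability that $\langle f,Z_t\rangle$ reaches $C_0x$ during $[n,n+1]$ is at most $e^{13x-26x}$. This is at most $e^{-\delta^{-1/2}}$ by (4.6). A union bound over $n\le\delta^{-2}$ completes the proof. ∎

### 4.4 Restoring the weight

Assume from now on that
$$N\ge C_0K\,m(1/w)/a_1.\tag{4.8}$$
By Lemma 4.2(1), the right side is comparable to $K_0\mathcal N$. It is also at least $3K/w(y_1)$.

We record shadow positions in a frame whose origin is $(v_*-\delta)t-\Gamma_t$. The setback $\Gamma$ is constant while the strip process runs, and changes during the operations described below. The *cost* of an operation is the maximum of three quantities:

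- zero;
- the increase of $\Gamma$;
- the greatest distance by which the rightmost shadow particle lags, during the operation, behind the old origin moving at speed $v_*-\delta$.

Thus, at time $T$, the rightmost shadow particle is at least at $(v_*-\delta)T$ minus the costs of all operations begun by then.

**Lemma 4.4.** *Suppose that the shadow population lies in $[y_1,L]$ and has weight $W_0>0$. It can be converted into a population of weight in $[K,2K]$ which, in a new frame, occupies only positions that were occupied initially. The cap is respected, and the expected cost is $\lesssim1+\log_+(K/W_0)$.*

*Proof.* If $W_0\ge K$, remove particles one at a time until the weight is at most $2K$. This works because $w\le K$.

Otherwise, let all particles use one fixed action $a$, with no killing or reflection. Each descendant inherits the weight $w_i$ of its ancestor. Stop at the first time $T'$ at which the total inherited weight $\widehat W$ is at least $2K$. Up to that time $\widehat W\le3K$, so there are at most $3K/w(y_1)\le N$ particles. The drift of $\log\widehat W$ is
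$$\gamma(a)\sum_i\log(1+w_i/\widehat W)\ge\gamma(a)\log2 .$$
Hence $\mathbb ET'\lesssim\log(3K/W_0)$.

Let $d_i$ be the displacement of a descendant from the initial position of its ancestor, and put $V_t=\sum_iw_ie^{-d_i}$. For a suitable $C$, the process $e^{-Ct}V_t$ is a supermartingale. Therefore $s:=\log_+(V_{T'}/K)$ satisfies
$$\mathbb Es\le C\,\mathbb ET'+\mathbb E\big[e^{-CT'}V_{T'}\big]/K\le C\,\mathbb ET'+1 .$$
The descendants with $d_i<-s$ have total weight at most $e^{-s}V_{T'}\le K$. Remove them, and push the others left to displacement exactly $-s$. At least weight $K$ remains, and we reduce it to $[K,2K]$ as before.

The setback increases by $s+(v_*-\delta)T'$. To bound the lag during the operation, follow a single line of descent. Its maximal displacement up to $T'$ has mean $\lesssim1+\mathbb ET'$. ∎

A *restart* is the following operation. Keep one particle, move the frame so that this particle is at $L$, and apply Lemma 4.4. Since $K/w(L)\le K_0/\mu$, the expected cost of a restart is
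$$\lesssim L+\log(K_0/\mu)\lesssim\delta^{-1/2}.\tag{4.9}$$

**Proposition 4.5.** *There is $C$ such that, for $K_0\ge C$, $\delta\le\delta_0(K_0)$ and $N\ge CK_0\mathcal N$,*
$$v_N\ge v_*-\delta-C\mu/\sqrt{K_0}.$$

*Proof.* We may assume (4.8). We build a shadow population in cycles. Each cycle begins with a population in $[y_2,L]$ of weight in $[K,2K]$. The first one is prepared by a restart. All estimates below are conditional on the past.

A *run of length $t$* follows the strip process for time $t$. It is stopped early if $W\le K/2$, if $W>4K$, or if the population reaches $N$. Since $W$ has no downward jumps, every run ends with weight at least $K/2$.

*Step 1. The long run.* Begin the cycle with a run of length $T_0=\sqrt{K_0}/\mu\le\delta^{-2}$. For the unstopped process, (4.4) and Lemma 4.2(1),(5) give
$$\operatorname{Var}W_{T_0}\lesssim Km(w)(T_0+1/\mu)\lesssim K^2/\sqrt{K_0}.$$
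If $K_0$ is large, Doob's inequality shows that the weight causes an early stop with probability at most $1/4$. By Lemma 4.3 with $f=1$, the cap causes one with probability at most $\delta$. The run therefore lasts its full length with probability at least $1/2$.

Now apply Lemma 4.3 with $z=y_2$ and $f=1\wedge(w/w(y_1))$. By Lemma 4.2(2), with probability at least $1-\delta$ the weight in $(0,y_1]$ at the end of the run is at most
$$w(y_1)\langle f,Z\rangle\le16\,C_0K\,m\big(1\wedge(w(y_1)/w)\big)\le K/4 .$$
If this bound fails, end the cycle with a restart.

Otherwise, one of the intervals $[y_2,L]$ and $[y_1,y_2]$ carries weight at least $K/8$. If $[y_2,L]$ does, keep only its particles, apply Lemma 4.4, and end the cycle. If not, keep only the particles in $[y_1,y_2]$, apply Lemma 4.4, and go to Step 2.

*Step 2. The short run.* Perform a run of length $\tau$. All particles start to the left of $y_3$. So (4.4) and Lemma 4.2(5) give, for $0\le f\le w$,
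$$\operatorname{Var}\langle f,Z_\tau\rangle\lesssim Km(w)(1+\tau)\lesssim K^2\mu\ell^2\lesssim K^2\delta^{1/2}.$$
By Lemma 4.2(4), the mean weight in $[y_2,L]$ at time $\tau$ is at least $3K/4$. We apply Chebyshev's inequality to this weight, Doob's inequality to $W$, and Lemma 4.3 with $z=y_1$ and $f=1$. Outside an event of probability $O(\delta^{1/2})$, the run lasts its full length and ends with weight at least $K/2$ in $[y_2,L]$.

In that case, keep these particles and apply Lemma 4.4. Otherwise, restart. Either way the cycle ends.

*Step 3. The speed.* Apart from restarts, a cycle uses Lemma 4.4 at most twice, each time from weight at least $K/8$. A restart occurs with probability $O(\delta^{1/2})$. By (4.9), the expected cost of a cycle is bounded by a constant.

Let $n(T)$ be the number of cycles begun by time $T$. Their durations, each truncated at $T_0$, sum to at most $T+T_0$. Each truncated duration has conditional mean at least $T_0/2$. Hence $\mathbb E\,n(T)\le2(T+T_0)/T_0$. The expected cost per unit time is therefore asymptotically at most $C/T_0=C\mu/\sqrt{K_0}$, and Lemma 4.1 concludes the proof. ∎

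*Proof of Theorem 2.2.* Put $\delta_\pm=\delta\pm c_*\mu(\delta)$. Proposition 3.1 at $\delta_+$, together with Lemma 2.3(4), gives
$$v_N\le v_*-\delta-c_*\mu+C\mu N/\mathcal N .$$
This is less than $v_*-\delta$ when $N/\mathcal N$ is below a small constant.

Proposition 4.5 at $\delta_-$ gives
$$v_N\ge v_*-\delta+c_*\mu-C\mu/\sqrt{K_0}\qquad\text{for }N\ge CK_0\mathcal N .$$
It remains to fix $K_0$ large. ∎

## 5 Asymptotics of the optimal speed

Define the set of active actions and the associated ratios by
$$A_*=\{a:\kappa_a(\lambda)=v_*\lambda\},\qquad\nu(a)=\frac{\gamma(a)}{D(a)\lambda^2},\qquad\nu_-=\min_{A_*}\nu,\qquad\nu_+=\max_{A_*}\nu .$$
For $a\in A_*$ and $\delta=0$, the quadratic in (2.1) equals $(p-\lambda)(p-\nu(a)\lambda)$. The one-sided derivatives of the maximum are therefore
$$R_0'(\lambda+)=\lambda(1-\nu_-),\qquad R_0'(\lambda-)=-\lambda(\nu_+-1).\tag{5.1}$$
As $R_0$ is minimal at $\lambda$, we have $0<\nu_-\le1\le\nu_+$.

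A constant action $a$ has speed $v_*$ exactly when $a\in A_*$ and $\nu(a)=1$. Hence, *if relaxation is needed to attain $v_*$, then $\nu_-<1<\nu_+$.*

### 5.1 Algebraic gaps

**Corollary 5.1.** *Suppose that $\nu_-<1<\nu_+$, and define $\alpha\in(0,1)$ by*
$$\frac1\alpha=\frac1{1-\nu_-}+\frac{(2-\nu_+)_+}{\nu_+-1}.$$
*Then $v_*-v_N=N^{-\alpha+o(1)}$. If $A$ is finite, then*
$$v_*-v_N\asymp\begin{cases}N^{-\alpha}&\text{if }\nu_+\ne2,\\(N/\log N)^{-\alpha}&\text{if }\nu_+=2.\end{cases}$$

*Proof.* Near $\lambda$ we have $R\asymp\delta+|p-\lambda|$, so $\mu\asymp\delta$.

Let $A$ be finite. For $0\le x\le\lambda$, we have $R(\lambda\pm x)=s_\pm x+O(x^2+\delta)$, where $s_\pm$ are the absolute values of the slopes in (5.1). Thus
$$\frac{\lambda\pm x}{R(\lambda\pm x)}=\frac{\lambda}{\delta+s_\pm x}+O\Big(1+\frac{\delta}{(\delta+x)^2}\Big).$$
The error has a bounded integral, so
$$\omega(\lambda+x)\asymp(\delta+x)^{-1/(1-\nu_-)},\qquad\omega(\lambda-x)\asymp\delta^{-1/(1-\nu_-)}(1+x/\delta)^{1/(\nu_+-1)}.$$
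The range $p\ge\lambda$ contributes at most $\omega(\lambda)$ to $\mathcal N$. Substituting $x=\delta s$ on the remaining range gives
$$\mathcal N\asymp\delta^{-1/(1-\nu_-)}\int_0^{\lambda/\delta}(1+s)^{1/(\nu_+-1)-2}\,ds .$$
This is comparable to $\delta^{-1/\alpha}$ if $\nu_+\ne2$, and to $\delta^{-1/\alpha}\log(1/\delta)$ if $\nu_+=2$.

For general $A$, the error $O(x^2)$ becomes $o(x)$. Bounding the slopes above and below by $s_\pm\pm\epsilon$ near $\lambda$, the same computation gives $\mathcal N=\delta^{-1/\alpha+o(1)}$. In both cases we conclude by Theorem 2.2. ∎

**Example.** Take $\sigma^2=2$ and two actions $(b,\gamma)=(-\nu_\pm,\nu_\pm)$, with $0<\nu_-<1<\nu_+$. Then $v_*=\lambda=1$, while each constant action has speed $2\sqrt{\nu_\pm}-\nu_\pm<1$. For $(\nu_-,\nu_+)=(\frac12,\frac32)$ the gap is of order $N^{-1/3}$. For $\nu_+>2$ we get $\alpha=1-\nu_-$, so every exponent in $(0,1)$ occurs.

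### 5.2 Slower decay of the gap

**Corollary 5.2.**

1. *If $\nu_-=1$ or $\nu_+=1$, then $\log\mathcal N(\delta)\sim\lambda\int_0^\infty dp/R_\delta(p)$ and $v_*-v_N=N^{-o(1)}$.*
2. *If $A_*=\{a_*\}$ and $h(p)\sim k|p-\lambda|^r$ as $p\to\lambda$, with $k>0$ and $1<r\le2$, then*
$$v_*-v_N\sim\frac1\lambda\Big(\frac{2\pi\lambda D(a_*)}{r\sin(\pi/r)\,k^{1/r}\log N}\Big)^{r/(r-1)}.$$
3. *Suppose that $A_*=\{a_*\}$ and that one of the following holds:*
   - *$a_*$ is isolated in $A$;*
   - *$a_*$ is interior to $A$, the coefficients are $C^4$ near it, and $a\mapsto\kappa_a(\lambda)$ has a negative definite Hessian there.*

   *Then*
$$v_*-v_N=\frac{\chi}{(\log N+3\log\log N+O(1))^2},\qquad\chi=\frac{\pi^2\lambda\,\sigma(a_*)^4}{2H''(\lambda)}.$$

*Proof.* (1) On one side of $\lambda$ we have $R\le C\delta+o(|p-\lambda|)$. Hence $L=\int_0^\infty dp/R$ satisfies $L/\log(1/\delta)\to\infty$. The contribution to $L$ from outside any fixed neighbourhood of $\lambda$ is bounded, so $\log\omega(0)\sim\lambda L$. Lemma 2.3(2),(3) and Theorem 2.2 give both claims.

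(2) Here $\nu_-=\nu_+=1$. As $(p,\delta)\to(\lambda,0)$, the maximizers defining $H$ and $R$ tend to $a_*$. Therefore $R\sim(k|p-\lambda|^r+\lambda\delta)/D(a_*)$, and
$$L\sim\frac{2\pi D(a_*)}{r\sin(\pi/r)}\,k^{-1/r}(\lambda\delta)^{1/r-1}.$$
Now use (1) and Theorem 2.2.

(3) The function $R$ is $C^4$ in $(p,\delta)$ near $(\lambda,0)$. This is immediate if $a_*$ is isolated, and follows from the implicit function theorem otherwise. Put $x=p-\lambda$ and
$$Q=\frac{\frac12H''(\lambda)x^2+\lambda\delta}{D(a_*)}.$$
Then $R=Q+E+O(Q^2)$, where $E$ is a linear combination of $x^3$ and $\delta x$. Consequently, near $x=0$,
$$\frac{\lambda+x}R=\frac\lambda Q+\Big(\frac xQ-\frac{\lambda E}{Q^2}\Big)+O(1).$$
The bracket is odd in $x$. Integrating gives
$$\log\omega(0)=\lambda\int_{\mathbb R}\frac{dx}Q+O(1)=\sqrt{\chi/\delta}+O(1).$$

In the coordinate $y$ of Section 4.2, we have $\int\omega R^{-2}dp=\int(w/R)\,dy$ and $(\log(w/R))'=p+R'(p)$. This derivative is at least $\lambda/2$ for $p$ in a small fixed neighbourhood of $\lambda$. With Lemma 2.3(3), it follows that $\int\omega R^{-2}dp\asymp\omega(0)$. Since $\mu\asymp\delta^{3/2}$,
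$$\mathcal N(\delta)\asymp\delta^{3/2}e^{\sqrt{\chi/\delta}}.$$
Inverting this relation in Theorem 2.2 proves the claim. ∎

**Example.** Suppose that motion is paid for with fertility: $\sigma=1$, $b(a)=a$ and $\gamma(a)=1-a^2/(2\rho)$, with $\rho>0$. Put $\lambda=\sqrt{2/(1+\rho)}$. Let $A$ be a compact interval in $\{\gamma>0\}$ with $a_*=\rho\lambda$ in its interior. Near $\lambda$ we have $H(p)=1+(1+\rho)p^2/2$, so
$$v_*=\sqrt{2(1+\rho)},\qquad\chi=\frac{\pi^2\lambda}{2(1+\rho)}.$$
The constant action $a_*$ has the same limiting speed, but its constant is $\pi^2\lambda/2$. Feedback therefore divides the cost of the cap asymptotically by $1+\rho$.

## 6 Conclusion

Under H1, the ratio of integrals (2.2) gives the population needed for a prescribed speed close to $v_*$, up to a constant factor. The gap $v_*-v_N$ decays as a power of $N$ exactly when $\nu_-<1<\nu_+$. This includes every model in which relaxed constant actions are strictly faster than ordinary ones.

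We have not shown that the required population divided by $\mathcal N(\delta)$ converges, and we have not identified an exactly optimal control for fixed $N$. Space-dependent coefficients and general offspring laws also lie outside the present argument.

## A Appendix

### A.1 Proof of Lemma 2.3

(1) The maximum of the numerator in (2.1) is $h(p)+\delta p\ge0$, so $R\asymp h+\delta p$. Outside $[\lambda/2,2\lambda]$ we have $h\gtrsim1+p^2$, so $h+\delta p\asymp h+\delta$. The remaining bounds hold because $h$ is strongly convex, vanishes at $\lambda$, and is a maximum of quadratics with bounded coefficients.

(2) Those bounds give $\delta\lesssim\Delta\lesssim\sqrt\delta$. By convexity, $h(p)\ge\delta|p-\lambda|/\Delta$ when $|p-\lambda|\ge\Delta$. This proves the lower bound on $R$, and hence $\int R^{-2}\lesssim\Delta/\delta^2$. The reverse inequality comes from integrating over $\{h\le\delta\}$.

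(3) Since $\omega$ decreases, $\mathcal N\le\omega(0)$. On $[0,\lambda-\eta/2]$ we have $R\asymp1$ and $\omega\asymp\omega(0)$. So the integrals of $\omega R^{-2}$ over $[0,\lambda-\eta]$ and over $[\lambda-\eta,\lambda-\eta/2]$ are both comparable to $\omega(0)\ge1$. Likewise $\omega(\lambda+\eta)\asymp1$, and the integral over $[\lambda+\eta,\infty)$ is bounded. All the claims follow.

(4) Choose $c_*$ so that $c_*\mu\le\delta/2$. Then $R_{\delta'}\asymp R_\delta$ and $|R_{\delta'}(q)-R_\delta(q)|\lesssim\mu q$. Hence
$$|\log\omega_{\delta'}-\log\omega_\delta|\lesssim\mu\int_0^\infty q^2R^{-2}dq\lesssim1,$$
and the claim follows from (2.2). ∎

### A.2 Proof of Lemma 4.2

We write $R$ for $R(p(y))$ when working in the coordinate $y$.

(1) For $p\ge2\lambda$ we have $R\asymp p^2$ and $R=p^2+O(p)$, so $y(p)\asymp\omega(p)\asymp1/p$. For $p\le2\lambda$, the derivative $(\log w)'=p$ is bounded. Thus $w\asymp y$ on $(0,1]$. The claims on $L$, $m(w)$ and $w(L)$ follow from Lemma 2.3.

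Differentiating the maximizing quadratic gives, almost everywhere,
$$\frac d{dy}\log(wR)=p-R'(p)=\frac{\gamma/D-R}{p}.\tag{A.1}$$
For a small fixed $\eta$, this is at least some $c>0$ where $|p-\lambda|\le\eta$. The rest of $(0,L]$ consists of two end intervals of bounded length. On the left one, $wR\asymp1/y$. On the right one, $p-R'(p)$ is bounded. It follows that
$$wR\gtrsim e^{cy}\ \text{ on }(0,L],\qquad(wR)(y)\lesssim(wR)(z)\ \text{ for }1\le y\le z\le L.\tag{A.2}$$
Therefore $m(1/w)\asymp\mu\int dy/(wR)\asymp\mu$, the lower bound coming from the left end interval.

(2) On $[\frac12,L]$ the function $p$ is bounded, so $\log R$ is uniformly Lipschitz in $y$. Since $F'\asymp\mu/R$, we obtain $F(1)\lesssim\mu$ and
$$F\gtrsim\mu/R\gtrsim F'\quad\text{on }[1,L].\tag{A.3}$$
In particular $y_1\ge1$ for small $\delta$. Lemma 2.3(1),(2) also gives
$$m(|p-\lambda|>x)\lesssim\Delta/x,\qquad m(|p-\lambda|)\lesssim\Delta\log(1/\delta).\tag{A.4}$$
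Hence $|p(y_j)-\lambda|\lesssim\Delta/a_1$ for $j=1,2,3$, and $p\ge\lambda/2$ on $(0,y_3]$.

By (A.3), $F(y)\le a_1e^{C(y-y_1)}$ for $y\ge y_1$, with $C$ independent of $a_1$. If $s>0$ satisfies $a_1e^{Cs}<\frac12$, then $y_1+s<y_3$, and
$$m\big(1\wedge(w(y_1)/w)\big)\le F(y_1+s)+\frac{w(y_1)}{w(y_1+s)}\le a_1e^{Cs}+e^{-\lambda s/2}.$$
Choose $s$ large and then $a_1$ small. From now on $a_1$ is fixed.

(3) We have $F'\lesssim\mu/\delta\asymp1/\ell$, so $y_3-y_2\gtrsim\ell$. Thus
$$w(y_2)\le e^{-c\ell}w(y_3)\le2e^{-c\ell}m(w).$$
At $z\in\{y_1,y_2\}$ we have $R\lesssim\delta+\Delta\lesssim\delta\ell$. By (A.3) and (A.2), on $[1,z]$,
$$w/F\lesssim wR/\mu\lesssim w(z)\,\delta\ell/\mu\asymp\ell^2w(z).$$

(4) Let $T_k$ be the hitting time of $k$ for the diffusion (4.2). Its Green function gives, for $\varphi\ge0$,
$$\mathbb E_p\int_0^{T_k}\varphi(p(\xi_s))\,ds=\int G_k(p,q)\,\frac{\varphi(q)\,dq}{DR(q)^2}\lesssim\frac1\mu\int G_k(p,q)\varphi(q)\,m(dq).\tag{A.5}$$
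Here $G_k(p,q)=|p-k|\wedge|q-k|$ if $p$ and $q$ lie on the same side of $k$, and $G_k(p,q)=0$ otherwise.

Take $k=p(y_3)$ and $\varphi=1$. By (A.4), the mean hitting time of $y_3$ is $\lesssim\Delta/\mu\asymp\ell^2$ from $[y_1,y_3]$, and $\lesssim\ell^2\log(1/\delta)$ from $(0,y_3]$. Choose $\tau$ and $j_0$ at least eight times these respective bounds. By (4.3),
$$\mathbb P_y(\xi_t\le y_2)\le F(y_2)/F(y_3)=\tfrac18\qquad\text{for }y\ge y_3,\ t\ge0 .$$
Markov's inequality and the strong Markov property finish the proof.

(5) The first bound is (4.3). For a starting point $y>y_3$, formula (A.5) with $\varphi=\omega$ bounds the expected integral of $w(\xi_s)$ before $y_3$ is hit by $Cm(w)/\mu$. After that time the first bound applies. ∎
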